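# The Number of Samples POMCP++ Needs Is Set by the Shannon Capacity of the Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** POMCP++ is a tree search algorithm for POMDPs with continuous measurements. Each of its $N$ episodes draws $K$ fresh state samples and weights them by measurements stored in the tree. We determine how fast $K$ must grow with $N$. We first show that a typical episode reaches depth $D=\log\log N/\log(1+1/\alpha)$ up to a tight error, where $\alpha$ is the exponent of the measurement selection rule. We then prove a sharp threshold at $\log K=CD$, where $C$ is the Shannon capacity of the sensor. Above the threshold, the root values converge to the optimal $\epsilon$-soft values on every finite-state problem and on a broad class of continuous ones. Below it, there is a finite-state problem on which the returned action is wrong with probability tending to one. For the default $\alpha=1$, the critical group size is $\log N$ raised to the capacity in bits. On memoryless problems we also find the limit at every growth rate of $K$. The planner behaves as if the likelihood were raised to a power $\beta\le1$, and for any fixed $K$ it converges to the value of a robot without a sensor.

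## I. Introduction

Tree search for partially observable problems represents beliefs with samples. When measurements are continuous, the methods in use can be grouped by how they treat these samples.

- *Unweighted samples.* POMCP [2] keeps the samples that reproduce a measurement exactly. With continuous measurements, every belief collapses to one sample [3].
- *Weighted samples stored in the tree.* POMCPOW, PFT-DPW [3] and their successors keep weighted samples at each node.
- *Fresh samples and stored measurements.* POMCP++, due to Sun, Schlotfeldt, Pappas and Kumar [1], draws $K$ new samples in each episode. It sends them down one path and weights their returns by the likelihood of that path.

This paper concerns the third group. The analysis in [1] lets the number of episodes $N$ and the group size $K$ tend to infinity, but does not relate them. We ask how large $K$ has to be as a function of $N$.

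Discounting suggests that any $K\to\infty$ should suffice, since the deep levels of the tree contribute little reward. This is false. The weight on the *first* reward includes the likelihood of *every* later measurement, and likelihoods are not discounted. More episodes make the paths longer and the weights more degenerate.

Two difficulties arise in finding the threshold. First, the path of a typical episode is not the path of a policy, because greedy choices depend on measurements stored further down. Second, the depth is unbounded, so there is no last level from which to start an induction. The direct error estimate for greedy selection with averaged returns also loses a constant factor per level, which the discount need not offset.

**Contributions:**

- We find the typical depth of the tree up to a tight error (Theorem 1).
- We prove matching sufficient and necessary growth rates for $K$ (Theorem 2). For every sensor with a finite second moment of its likelihood ratios, the constant is its Shannon capacity. To our knowledge, the sufficient part is also the first proof that POMCP++ converges to optimal $\epsilon$-soft values.
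- For memoryless problems, we compute the limit below the threshold (Theorem 3).

## II. Related Work

We review work on tree search and work on importance sampling in turn.

Kearns [4] bounds the error of sparse sampling by a recursion over levels, which we adapt in Lemma 2. Couëtoux [5] introduces double progressive widening, and Auger [6] proves finite-horizon consistency for a version with polynomial exploration. For continuous measurements, Lim [7], [8] gives finite-horizon guarantees for weighted samples. They assume a uniform bound on the ratio of posterior to prior over all measurement sequences. Kong [9] proves finite-time bounds for two new algorithms with Voronoi partitions, at a fixed horizon and under regularity and coverage assumptions.

These results give sufficient budgets for other algorithms. For POMCP++, the existing analysis [1] concerns asymptotically unbiased evaluation of the current policy and leaves convergence to an optimal action open. Our result allows unbounded depth, needs no uniform bound on the posterior ratio, and has a matching converse. To handle the depth, we first show that value estimates asymptotically do not decrease. This idea comes from Tsitsiklis [10] and from policy improvement for $\epsilon$-soft policies [11, Ch. 5].

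Chatterjee [12] shows that importance sampling needs about $e^{\mathrm{KL}}$ samples, and Lemma 6 uses that truncation argument. Han [13] identifies capacity as the worst-case sampling rate for approximating the output of a channel. Our bound on the information density under adaptive actions is the classical argument for channels with feedback [14].

The best of exponentially many independent words is known to follow an exponential tilt. See Kontoyiannis [15] for random codebooks and Yang [16] for best-of-$N$ sampling. Lemma 8 is a version for weighted resampling, and its last step follows [16]. Our contribution is to carry these facts about a single estimate through an adaptively grown tree.

## III. Problem Formulation

Logarithms are natural. For a signed measure $\psi$, we write $\|\psi\|=\sup_{|f|\le1}|\psi(f)|$.

### A. Motion Model

The state space $\mathcal X$ is standard Borel, and the action set $\mathcal A$ has $A<\infty$ elements. The state starts at $x_0\sim b_0$ and moves by $x_{t+1}\sim p(\cdot|x_t,a_t)$.

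**Assumption 1.** For at least one action $a_\circ$, the family $\{p(\cdot|x,a_\circ):x\in\mathcal X\}$ is totally bounded in $\|\cdot\|$.

This holds for every finite $\mathcal X$. It also holds if $\mathcal X$ is compact and the kernel of one action is continuous in total variation. No mixing is required. The one-step noise of the vehicle in [1] is two-dimensional, so that vehicle qualifies on a bounded map after adding arbitrarily small Gaussian noise to the pose.

### B. Measurement Model

A *sensor* is a family of laws $W_s$, $s\in\mathcal S$, with positive, jointly measurable densities $w(z|s)$ relative to a measure $\lambda$. A problem supplies a measurable map $s:\mathcal X\to\mathcal S$, and $z_t\sim W_{s(x_t)}$ for $t\ge1$. For a LIDAR, $s(x)$ is the vector of nominal ranges. The following is assumed throughout.

**Assumption 2.** $B_0:=\sup_{s,s'}\int w(z|s)^2/w(z|s')\,d\lambda<\infty$.

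This covers Gaussian noise on bounded ranges. It also covers the beam model of [1] when the uniform noise has positive weight and nominal ranges are bounded away from zero.

For a finitely supported law $\mu$ on $\mathcal S$, let $I(\mu)$ be the mutual information between $s\sim\mu$ and $z\sim W_s$. The *capacity* of the sensor is $C=\sup_\mu I(\mu)\le\log B_0$.

### C. Reward Model

The stage reward is $\xi_t=r(x_t,a_t,x_{t+1})\in[0,1]$, the discount is $\gamma\in(0,1)$, and $V_{\max}=1/(1-\gamma)$. A history is $h_t=(a_0,z_1,\dots,a_{t-1},z_t)$. We write $P(dz|h,a)$ for the law of the next measurement, and $P_\pi,\mathbb E_\pi$ for the process under a policy $\pi$.

POMCP++ explores with a fixed probability $\epsilon\in(0,1)$ and includes exploratory returns in its averages. Its natural target is therefore the optimal $\epsilon$-soft value. Put
$$\operatorname{soft}q=(1-\epsilon)\max_aq_a+\frac\epsilon A\sum_aq_a .$$
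For a stage function $\bar r(h,a)\in[0,1]$, the equation
$$Q(h,a)=\bar r(h,a)+\gamma\int\operatorname{soft}Q(haz,\cdot)\,P(dz|h,a)\tag{1}$$
has a unique bounded solution. We call it $Q^\epsilon$ when $\bar r(h_t,a)=\mathbb E[\xi_t|h_t,a_t=a]$. By contraction, $Q^\epsilon$ is within $\epsilon V_{\max}^2$ of the optimal value $Q^*$.

**Problem (Group Size).** Let $\hat Q_N(a)$ be the root values of POMCP++ after $N$ episodes with $K=K_N$ samples each. Given the sensor, find the growth of $K_N$ needed for *consistency*, meaning $\hat Q_N(a)\to Q^\epsilon(\emptyset,a)$ in probability for every $a$.

## IV. Background

### A. POMCP++

In the notation of [1], $\epsilon=\epsilon_a$ and $\alpha=-\epsilon_z>0$. The first episode creates the root. Each later episode proceeds as follows.

1. Draw $K$ independent samples from $b_0$, with equal weights.
2. At a belief node, choose a uniform action with probability $\epsilon$, and otherwise an action of highest stored value. Untried actions have a fixed initial value, and ties are broken in a fixed order. Move the samples independently.
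3. At a belief-action node with $m$ children, create a child with probability $(m+1)^{-\alpha}$. Its measurement is simulated from a sample picked according to the weights. Otherwise pick an existing child uniformly. Multiply each weight by the likelihood of the child's measurement.
4. Repeat until a node is created or the depth reaches a cutoff $H\le\infty$. The remaining return is zero at depth $H$. Otherwise a rollout gives each sample a return in $[0,V_{\max}]$. Our results hold for any rollout rule.
5. Normalize the final weights $\bar w_i$ to sum to one. The belief-action node traversed at depth $t$ adds $\sum_i\bar w_iR^i_t$ to its running average, where $R_t^i$ is the discounted return of sample $i$ from time $t$.

Step 5 follows the analysis in [1, App. B], where weights sum to one and the samples at a node represent its belief. The printed pseudocode differs in two ways: it uses a Euclidean normalization, and it drops earlier likelihoods from backups below the root.

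A fixed cutoff leaves a truncation error, so we assume $H=H_N\to\infty$, allowing $H=\infty$. Define
$$\theta=\frac{\alpha}{1+\alpha},\qquad \kappa=\log\frac1\theta,\qquad D_N=\min\Big\{H_N,\ \frac{\log\log N}{\kappa}\Big\}.$$

### B. Importance Sampling

Let $\nu_h$ be the posterior law of the state trajectory given $h$. Simulate $K$ independent trajectories under the actions of $h$, and pick one with probability proportional to the likelihood of the measurements of $h$. Call its law $\nu_h^K$.

A new measurement in step 3 has law $P^K(dz|h,a)$, which is obtained from $\nu^K_h$ as $P(dz|h,a)$ is from $\nu_h$. We write $P^K_\pi,\mathbb E_\pi^K$ for histories generated by $\pi$ and $P^K$.

## V. The Capacity Threshold

### A. Depth of the Tree

**Theorem 1.** *Let $H=\infty$ and choose one of the $N$ belief nodes uniformly. For every problem and every sequence $K_N$, the difference between its depth and $\kappa^{-1}\log\log N$ is tight.*

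A node with $n$ visits passes about $n^\theta$ of them to a typical child, whatever actions are chosen. Appendix A gives the proof.

### B. Group Size

**Theorem 2.** *Fix $\epsilon,\alpha,\gamma$ and a sensor of capacity $C$.*

*(a) If $\liminf_N(\log K_N)/D_N>C$, then POMCP++ is consistent on every problem satisfying Assumption 1.*

*(b) For each $R\in[0,C)$ there is a finite-state problem with the following property. Whenever $\limsup_N(\log K_N)/D_N\le R$, the returned action $\arg\max_a\hat Q_N(a)$ is strictly suboptimal, for both $Q^\epsilon$ and $Q^*$, with probability tending to one.*

Without a cutoff, the critical group size is thus
$$K=(\log N)^{C/\log(1+1/\alpha)}.$$
For $\alpha=1$, the value selected in [1], the exponent is the capacity in bits. If the cutoff binds, the critical size is $e^{CH}$. Neither expression involves the discount, the number of actions or the size of the state space.

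Part (a) is proved in Appendices B and C, and part (b) in Sec. VI.

### C. The Limit Below the Threshold

Call a finite-state problem *memoryless* if its state is $(\omega_t,s_t)$ and:

- the mode $\omega_0$ is known, and $\omega_{t+1}$ is a function of $(\omega_t,a_t)$;
- the sensor input $s_t$ is drawn afresh from a law $\mu$ at every step;
- the reward is $r(\omega_t,s_t,a_t)$.

Measurements are then i.i.d. with law $\mu W$. For $\beta\in[0,1]$, define
$$\mu_\beta(s|z)=\frac{\mu(s)w(z|s)^\beta}{\sum_{s'}\mu(s')w(z|s')^\beta},\qquad I_\beta=\mathbb E_{z\sim\mu W}\,\mathrm{KL}\big(\mu_\beta(\cdot|z)\,\|\,\mu\big).$$
The divergence has derivative $\beta\operatorname{Var}_{\mu_\beta(\cdot|z)}\log w(z|\cdot)$ in $\beta$. Hence, if $I(\mu)>0$, then $I_\beta$ increases continuously and strictly from $0$ to $I(\mu)$.

Let $Q^{\epsilon,\beta}$ solve Eq. (1) with $\bar r(h_t,a)=\sum_s\mu_\beta(s|z_t)\,r(\omega_t,s,a)$, using $\mu$ in place of $\mu_\beta$ at $t=0$. Note that $Q^{\epsilon,1}=Q^\epsilon$.

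**Theorem 3.** *Consider a memoryless problem with $I(\mu)>0$, and suppose $(\log K_N)/D_N\to R\in[0,\infty]$. Let $\beta$ solve $I_\beta=\min\{R,I(\mu)\}$. Then $\hat Q_N(a)\to Q^{\epsilon,\beta}(\emptyset,a)$ in probability for every $a$.*

The proof is in Appendix D. Any fixed $K$ gives $\beta=0$, and $\mu_0(\cdot|z)=\mu$ ignores the measurement. On these problems, letting $N\to\infty$ first and $K\to\infty$ afterwards therefore gives the value of a robot without a sensor.

## VI. A Problem on Which POMCP++ Fails

The robot below chooses between a fixed income and a job that pays for information.

*Proof of Theorem 2(b).* Choose a finitely supported $\mu$ and a number $c_0$ with $R<c_0<I(\mu)$. Choose finitely many positive laws $(\sigma_a)_{a\in\mathcal A}$ on the support of $\mu$, at least two, such that
$$\sup_{\sigma}\min_a\mathrm{KL}(\sigma\|\sigma_a)<I(\mu)-c_0 .$$
Rounding each coordinate of $\sigma$ strictly upward on a fine grid and normalizing gives such a family. With $L_a=\log(\sigma_a/\mu)$, every law $\sigma$ on this support satisfies
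$$\max_a\sigma(L_a)=\mathrm{KL}(\sigma\|\mu)-\min_a\mathrm{KL}(\sigma\|\sigma_a).\tag{2}$$

The initial mode pays nothing. One action leads from it to an absorbing *safe* mode, which pays $(1-\epsilon)c_0$ per step. All other actions lead to an absorbing *guessing* mode, where action $a$ pays $L_a(s)-\frac\epsilon A\sum_bL_b(s)$. An increasing affine map puts these rewards in $[0,1]$ and preserves the comparisons below.

In the guessing mode, the soft stage reward at belief $\sigma$ is $(1-\epsilon)\max_a\sigma(L_a)$. Up to the common factor $\gamma(1-\epsilon)/(1-\gamma)$, the root values $Q^{\epsilon,\beta}$ are therefore
$$c_0\ \text{ for the safe action},\qquad \mathbb E_z\max_a\sum_s\mu_\beta(s|z)L_a(s)\ \text{ for the others}.$$
By Eq. (2), the second value exceeds $c_0$ at $\beta=1$. So the safe action is strictly suboptimal for $Q^\epsilon$. It is also strictly suboptimal for $Q^*$, which has the same safe value and a guessing value at least as large.

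If $I_\beta\le R$, Eq. (2) bounds the second value by $R<c_0$. Every subsequence has a further one along which $(\log K_N)/D_N$ converges to a limit at most $R$. Along it, Theorem 3 shows that the safe action is returned with probability tending to one. ∎

## VII. Conclusion

The number of episodes and the group size of POMCP++ must be chosen together. The measurement selection rule fixes the depth, and each level multiplies the required group size by $e^{C}$ in the worst case. With fewer samples, the planner can converge to the solution of a different problem.

The results are asymptotic. Since $\log\log N$ grows slowly, lower-order terms will matter at practical budgets. We have not treated the boundary case $(\log K_N)/D_N\to C$, and we do not know whether Assumption 1 can be removed. The limit below the threshold for problems with memory also remains open.

## Appendix A

This appendix describes how visits are divided among children and what history a typical episode sees.

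**A representation of the algorithm.** Label potential belief nodes by words $v=a_0j_1\cdots a_{t-1}j_t$, where the $j$'s are child indices and $|v|=t$.

Let an episode that reaches an existing node at depth $H$ continue until it creates a node, with no further motion, measurement or reward. This changes no value above the cutoff, and every episode now creates exactly one node. In statements about the algorithm, *histories are cut at length $H$*, so $h_k$ means $h_{\min(k,H)}$.

The labels along an episode's path do not depend on its own samples. We can therefore generate the run from the following independent variables:

- at each $v$, the exploration coins for its successive action selections;
- at each $va$, the *routing sequence* of child indices for its successive visits;
- at each $v$, a *seed* for the samples, new measurement and rollout of the episode that creates $v$.

The seeds define a history $h_v$ for every potential node. The *subtree variables* of $v$ are the coins and routing sequences at and below $v$, together with the seeds strictly below it. They are independent of $h_v$. Together with $h_v$, they determine the set $T_v(n)$ of the first $n$ nodes created in the subtree of $v$, starting with $v$ itself. This set is defined for every $n$.

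Given $h_v$, the children $vaj$ with their subtrees are i.i.d. and independent of the routing sequence at $va$. Their measurements have law $P^K(\cdot|h_v,a)$.

For a routing sequence, let $m(n)$ be the number of children after $n$ visits, and $n_j(n)$ the number of those visits sent to child $j$. The letter $c$ denotes constants depending only on $\alpha,\epsilon,A$.

**Lemma 1.** *(a) There is $\zeta>0$ with the following property. If $Y_j\in[0,1]$ are i.i.d. and independent of the routing, then with probability at least $1-cn_0^{-\zeta}$, for all $n\ge n_0$,*
$$m(n)\le cn^{1-\theta},\qquad\max_jn_j(n)\le cn^\theta,\qquad\Big|\sum_j\frac{n_j(n)}nY_j-\mathbb EY_1\Big|\le n^{-\zeta}.$$

*(b) There is a probability measure $\chi$ on $(0,\infty)$ such that*
$$\sup_\phi\Big|\sum_j\frac{n_j(n)}n\,\phi\Big(\frac{n_j(n)}{n^\theta}\Big)-\int\phi\,d\chi\Big|\to0$$
*in probability. The supremum is over functions $|\phi(y)|\le1$ that are $1$-Lipschitz in $\log y$.*

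*Proof.* Phase $k$ consists of the visits that find exactly $k$ children. The phases are independent, and phase $k$ has geometric length with mean $(k+1)^\alpha$. For $j\le k$, the number $G_{jk}$ of visits to child $j$ in phase $k$ is geometric on $\{0,1,\dots\}$, with mean
$$\bar G_k=\frac{(k+1)^\alpha-1}k\le2^\alpha k^{\alpha-1}.$$

(a) For $k=\lceil n^{1-\theta}\rceil$, the variable $m(n)$ is stochastically at most $k+\mathrm{Bin}(n,k^{-\alpha})$. So $m(n)\le\bar m:=4n^{1-\theta}$, except with probability $e^{-n^{1-\theta}/3}$.

Put $G^*=2^\alpha\max(1,\bar m^{\alpha-1})$ and $e^\eta=1+1/(2G^*)$, so that $\eta\ge1/(3G^*)$. For $k\le\bar m$,
$$\mathbb Ee^{\eta G_{jk}}=\big(1-\bar G_k/(2G^*)\big)^{-1}\le e^{\bar G_k/G^*}.$$
Take $S=c\bar m^\alpha\ge\sum_{k\le\bar m}\bar G_k$. Then $\sum_{j\le k\le\bar m}G_{jk}\ge6S$ has probability at most $e^{-S/G^*}$. Here $S=O(n^\theta)$, and $S/G^*$ grows as a positive power of $n$. A union bound over $j\le\bar m$ gives the second inequality.

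On that event, $\sum_j(n_j/n)^2\le cn^{\theta-1}$. Hoeffding's inequality, conditional on the routing, gives the third inequality with $\zeta=(1-\theta)/4$. All failure probabilities decay faster than any power of $n$, so we may sum them over $n\ge n_0$.

(b) Put $m_n=((1+\alpha)n)^{1-\theta}$. The first $m$ phases have total length of mean $\sim m^{1+\alpha}/(1+\alpha)$ and variance $O(m^{2\alpha+1})$. Hence $m(n)/m_n\to1$ in probability. Moreover,
$$\sum_{j\le k<m(n)}G_{jk}\le n_j(n)\le1+\sum_{j\le k\le m(n)}G_{jk},$$
and $\sum_{k\le m}(\bar G_k+\bar G_k^2)=o(m^{2\alpha})$. Chebyshev's inequality gives, for every $\tau>0$,
$$y_n(\tau):=\frac{n_{\lceil\tau m_n\rceil}(n)}{n^\theta}\to y(\tau):=\frac{(1+\alpha)^\theta}{\alpha}(1-\tau^\alpha)_+$$
in probability. By (a), $y_n$ has bounded height and support with probability tending to one. Thus $\int|y_n-y|\,d\tau\to0$ in probability.

The sum in the statement equals $(1+\alpha)^{1-\theta}\int y_n\,\phi(y_n)\,d\tau$, and $y\mapsto y\phi(y)$ is $2$-Lipschitz on $[0,\infty)$. The limit defines $\chi$, and $\phi=1$ shows that its mass is one. ∎

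Let $\Pi$ be the set of policies that always give each action probability at least $\epsilon'=\epsilon/(2A)$. The next lemma shows that greedy selection can exploit stored measurements only in the last few levels.

For $\Lambda\le\log n$, put
$$d=\Big\lfloor\kappa^{-1}\log\frac{\log n}\Lambda\Big\rfloor,\qquad B=\lceil e^{2\Lambda/\theta}\rceil .$$
Fix $v$, and call the nodes $d$ levels below it *anchors*. Give each anchor $u$ a mark $f_u\in[0,1]$, computed by one common function from $h_u$ and the subtree variables of $u$. Let $\bar f(h)=\mathbb E[f_u|h_u=h]$.

A node of $T_v(n)$ has *score* $f_u$ if it lies strictly below an anchor $u$ whose subtree contains at most $B$ nodes of $T_v(n)$. Every other node has score $1$.

**Lemma 2.** *If $\Lambda$ exceeds a constant depending only on $\alpha,\epsilon,A$, there is $\pi\in\Pi$ such that*
$$\mathbb E[\text{mean score over }T_v(n)\mid h_v]\le\mathbb E^K_\pi\big[\bar f(h_{|v|+d})\mid h_{|v|}=h_v\big]+c/\Lambda .$$

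*Proof.* Let $\ell_k=\theta^k\log n$ and $\mathcal I_k=\{m\in\mathbb N:|\log m-\ell_k|\le\sqrt{\ell_k}\}$. Then $n\in\mathcal I_0$, $\Lambda\le\ell_d<\Lambda/\theta$, and $\max\mathcal I_d\le B$.

For $u$ at level $k\le d$ below $v$, let $F_u$ be the maximum over $m\in\mathcal I_k$ of the mean score over $T_u(m)$, with scores computed in $T_u(m)$. It depends only on $h_u$ and the subtree variables of $u$. At level $d$ we have $F_u\le f_u+c/\ell_d$.

Let $k<d$. For $m\in\mathcal I_k$, the $m-1$ action selections at $u$ split into counts $m_a$. Apply Hoeffding's inequality to the coins, and Lemma 1(a) at each $ua$ with $Y_j=F_{uaj}$. Given $h_u$, outside an event of probability $c/\ell_k$, the following hold simultaneously for all $m\in\mathcal I_k$ and all $a$.

- The action counts satisfy $m_a\ge\epsilon'(m-1)$.
- The visit-weighted mean of the $F_{uaj}$ is at most $\mathbb E[F_{ua1}|h_u]+c/\ell_k$.
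- No child has a count above $\mathcal I_{k+1}$. Indeed, for large $\Lambda$,
$$cm^\theta\le c\,e^{\ell_{k+1}+\theta\sqrt{\ell_k}}\le e^{\ell_{k+1}+\sqrt{\ell_{k+1}}}.$$
- The fraction of visits sent to children with counts below $\mathcal I_{k+1}$ is at most
$$cm^{-\theta}e^{\ell_{k+1}-\sqrt{\ell_{k+1}}}\le c\,e^{-(\sqrt\theta-\theta)\sqrt{\ell_k}}\le c/\ell_k.$$

A child $uaj$ whose count lies in $\mathcal I_{k+1}$ has mean score at most $F_{uaj}$. Consequently,
$$\mathbb E[F_u|h_u]\le\max_{p}\sum_ap_a\,\mathbb E[F_{ua1}|h_u]+c/\ell_k,$$
where $p$ ranges over probability vectors with all $p_a\ge\epsilon'$. This is the dynamic programming recursion for $\Pi$ and $P^K$. Let $\pi$ choose a maximizing $p$ at each history, and use $\sum_{k\le d}1/\ell_k\le1/((1-\theta)\Lambda)$. ∎

*Proof of Theorem 1.* Apply Lemma 2 at the root with $n=N$ and $f=0$. The chosen node has depth in $(d,d+B]$ with probability at least $1-c/\Lambda$. Both endpoints differ from $\kappa^{-1}\log\log N$ by an amount bounded in terms of $\Lambda$ and $\alpha$. ∎

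## Appendix B

This appendix reduces convergence of the search to two statements about importance sampling along the path of a policy.

Call a sequence $d=d_N$ *typical* if $d_N-\kappa^{-1}\log\log N$ is bounded. Assume the following conditions throughout this appendix.

**(C1)** For every typical $d$, the distance between the laws of $h_d$ under $P^K_\pi$ and $P_\pi$ tends to zero, uniformly over $\pi\in\Pi$.

**(C2)** For each $t$ there is a function $g_t\in[0,1]$ of histories longer than $t$, independent of $N$, such that $g_t(h_k)$ is a martingale in $k$ under every $P_\pi$. For every typical $d$ and fixed $j\ge0$,
$$\sup_{\pi\in\Pi}\mathbb E_\pi\big|\nu^K_{h_{d+j}}(\xi_t)-g_t(h_d)\big|\to0 .$$

Let $Q$ solve Eq. (1) with $\bar r(h,a)=\int g_{|h|}(haz)P(dz|h,a)$. We will show that the root values converge to $Q(\emptyset,\cdot)$. Applying (C1) to the uniform policy gives, for fixed $v,a$,
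$$\mathbb E\|P^K(\cdot|h_v,a)-P(\cdot|h_v,a)\|\to0.\tag{3}$$

We use three averages:

- $\hat Q_{va}(n)$ is the value stored at $va$ after $n$ visits;
- $\hat V_v(n)$ is the mean weighted return from time $|v|$ over the episodes that create $T_v(n)$;
- $\hat r_v(n)$ is the mean weighted reward $\xi_{|v|-1}$ over the same episodes.

As running averages, all three are $V_{\max}$-Lipschitz in $\log n$. Extend them to real $n>0$ by linear interpolation in $\log n$, keeping them constant below $1$.

A *scale* is a sequence $n=n_N$ with $\log n/\log N$ eventually bounded away from $0$ and $\infty$. If $n$ is a scale, so are $yn$ and $yn^\theta$ for fixed $y>0$. The symbol $o_P(1)$ refers to $N\to\infty$ with the node label and the scale fixed.

**Lemma 3.** *For $v'=va1$ and every scale $n$, $\ \mathbb E[\hat r_{v'}(n)|h_v]=\bar r(h_v,a)+o_P(1)$.*

*Proof.* We may take $n$ to be an integer. Let $t=|v|$, and consider an episode that creates a child of a node $u$, where $u$ is at or below $v'$.

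If its weights before the new measurement are $\bar w_i$, that measurement has density $\sum_i\bar w_iw(z|s_i)$. Integrating the updated weights against this density returns $\bar w_i$. The weighted reward $\xi_t$ therefore has mean $\nu^K_{h_u}(\xi_t)$ over the seed of the new node. Whether that node belongs to $T_{v'}(n)$ does not depend on its seed. Thus, in expectations given $h_{v'}$, we may replace its weighted reward by $\nu^K_{h_u}(\xi_t)$.

Fix $\Lambda$ and apply Lemma 2 at $v'$. Let $\mathcal B(u)$ consist of $u$ and the potential nodes reached from it in at most $B$ levels using child indices at most $B$. Take
$$f_u=\max_{u'\in\mathcal B(u)}\nu^K_{h_{u'}}(\xi_t).$$
The score of every node then bounds its replaced reward. The anchor depth $d'=t+1+d$ is typical.

Extend the policy $\pi$ from Lemma 2 by uniform actions before time $t+1$ and from time $d'$ onward. Bounding the maximum by a sum gives
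$$\bar f(h_{d'})\le g_t(h_{d'})+\sum_{j=0}^B(AB)^j\,\mathbb E^K_\pi\Big[\big|\nu^K_{h_{d'+j}}(\xi_t)-g_t(h_{d'})\big|\ \Big|\ h_{d'}\Big].$$
For any measurable set $\Gamma$ of histories with the actions of $v'$, Lemma 2 yields
$$\mathbb E\big[1_\Gamma(h_{v'})\big(\hat r_{v'}(n)-g_t(h_{v'})\big)\big]\le A^{t+1}\,\mathbb E^K_\pi\big[1_\Gamma(h_{t+1})\big(\bar f(h_{d'})-g_t(h_{t+1})\big)\big]+\frac c\Lambda .$$
Insert the bound on $\bar f$, and use (C1) to replace $P_\pi^K$ by $P_\pi$. The martingale difference has mean zero, and the finite sum tends to zero by (C2). The right side is thus at most $c/\Lambda+o(1)$, uniformly in $\Gamma$.

The same argument applies to $1-\xi_t$. Since $\Lambda$ is arbitrary, $\mathbb E[\hat r_{v'}(n)|h_{v'}]-g_t(h_{v'})\to0$ in $L^1$. Condition on $h_v$ and use Eq. (3). ∎

**Lemma 4.** *For $v'=va1$ and every scale $n$,*
$$\hat Q_{va}(n)=\bar r(h_v,a)+\gamma\int\mathbb E\big[\hat V_{v'}(yn^\theta)\,\big|\,h_v\big]\,\chi(dy)+o_P(1).$$

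*Proof.* An episode uses the same final weights at every depth. Hence, for integer $n$ and $n_j=n_j(n)$,
$$\hat Q_{va}(n)=\sum_j\frac{n_j}n\big[\hat r_{vaj}(n_j)+\gamma\hat V_{vaj}(n_j)\big].$$
Given $h_v$ and the routing sequence, the terms are independent. The conditional variance is at most $V_{\max}^2\max_jn_j/n=o_P(1)$.

The conditional mean is a sum of the form in Lemma 1(b), with
$$\phi(y)=\mathbb E[\hat r_{v'}(yn^\theta)+\gamma\hat V_{v'}(yn^\theta)\mid h_v].$$
This function is bounded and Lipschitz in $\log y$, with constants independent of $N$. Apply Lemma 1(b), then Lemma 3 and dominated convergence in $y$. ∎

Say that an average $F$ has *drift at least $-\delta$* if, for every scale $n$ and every constant $\tau>1$,
$$F(\tau n)\ge F(n)-\delta\log\tau-o_P(1).$$

**Lemma 5.** *Fix $v$ and $\delta\ge0$.*

*(a) If every $\hat Q_{va}$ has drift at least $-\delta$, then so does $\hat V_v$.*

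*(b) Suppose every $\hat Q_{va}$ has drift at least $0$, and $|\hat Q_{va}(n)-Q(h_v,a)|\le\delta+o_P(1)$ at every scale. Then $|\hat V_v(n)-\operatorname{soft}Q(h_v,\cdot)|\le\delta+o_P(1)$ at every scale.*

*Proof.* Fix a scale $n$ and realize all runs on one probability space. Every subsequence has a further one along which, almost surely, the hypotheses hold with vanishing errors at all positive rational multiples of $n$. We can require the same for the law of large numbers for the exploration coins. Fix such an outcome. It suffices to check the conclusions for every subsequential limit.

Let $N_a(k)$ count the selections of $a$ in the first $k$ episodes through $v$. By Arzelà–Ascoli, pass to a subsequence on which, locally uniformly for $\tau>0$,
$$N_a(\lfloor\tau n\rfloor)/n\to\bar N_a(\tau),\qquad\hat Q_{va}(\tau n)\to\bar q_a(\tau),\qquad Q(h_v,a)\to Q_a .$$
Put $q_a=\bar q_a\circ\bar N_a$. Then $\hat V_v(\tau n)$ converges to
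$$V(\tau)=\frac1\tau\sum_a\bar N_a(\tau)q_a(\tau).$$
All these functions are locally Lipschitz. Almost everywhere, $\sum_a\bar N_a'=1$ and $\bar N_a'\ge\epsilon/A$. On the open set where $q_a<\max_bq_b$, action $a$ is chosen only by exploration, so $\bar N_a'=\epsilon/A$. It follows that
$$\sum_a\bar N_a'q_a=\operatorname{soft}q\ge V,$$
where the inequality uses $\bar N_a(\tau)/\tau\ge\epsilon/A$.

(a) By hypothesis, $q_a+\delta\log\bar N_a$ is nondecreasing, so $\bar N_aq_a'\ge-\delta\bar N_a'$. Therefore
$$V+\tau V'=\sum_a\bar N_a'q_a+\sum_a\bar N_aq_a'\ge V-\delta .$$
Integrating $V'\ge-\delta/\tau$ proves the claim.

(b) Now each $q_a$ is nondecreasing and within $\delta$ of $Q_a$. If $\bar N_a(1)>\epsilon/A$, then $a$ is a maximizer at some $\tau\le1$. Hence $q_a(1)\ge q_a(\tau)\ge\max_bQ_b-\delta$, while $q_a(1)\le\max_bQ_b+\delta$. Substitute these bounds in
$$V(1)=\frac\epsilon A\sum_aq_a(1)+\sum_a\Big(\bar N_a(1)-\frac\epsilon A\Big)q_a(1).\qquad∎$$

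**Proposition 1.** *Under (C1) and (C2), $\hat Q_N(a)\to Q(\emptyset,a)$ in probability for every $a$.*

*Proof.* Every $\hat Q_{va}$ has drift at least $-V_{\max}$. Suppose that all of them have drift at least $-\delta$. By Lemma 5(a), so does every $\hat V_v$. Apply Lemma 4 at $n$ and at $\tau n$. The arguments of $\hat V_{v'}$ differ by the factor $\tau^\theta$, so bounded convergence gives drift at least $-\gamma\theta\delta$ for every $\hat Q_{va}$. Iterating, all drifts are at least $0$.

Next suppose $|\hat Q_{va}(n)-Q(h_v,a)|\le\delta+o_P(1)$ for all $v,a$ and all scales. This holds with $\delta=V_{\max}$. Lemma 5(b), Lemma 4 and Eqs. (1) and (3) improve $\delta$ to $\gamma\delta$. Iterating, it holds with $\delta=0$.

Finally, with probability tending to one, every root action has between $\epsilon'N$ and $N$ visits. The Lipschitz bound in $\log n$ and a finite grid make the convergence uniform over this range. ∎

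## Appendix C

This appendix verifies (C1) and (C2) above capacity. We use Kemperman's theorem [17]: if $C<\infty$, there is a probability measure $W^*$ with $\mathrm{KL}(W_s\|W^*)\le C$ for every $s$.

**Lemma 6.** *For each $C'>C$ there is $\rho\in(0,1]$, depending only on $C'$ and the sensor, such that for every policy and every $k\le(\log K)/C'$,*
$$\mathbb E_\pi\|\nu^K_{h_k}-\nu_{h_k}\|\le10\,e^{-\rho(\log K-kC')/4}.$$

*Proof.* Let $q^*$ be the density of the absolutely continuous part of $W^*$. Fix $s_0$ and put $q=(1-\eta)q^*+\eta\,w(\cdot|s_0)$, where $\eta>0$ satisfies $C-\log(1-\eta)<C'$. For $z\sim W_s$, the variable $Y=\log(w(z|s)/q(z))$ obeys
$$\mathbb EY\le C-\log(1-\eta),\qquad\mathbb Ee^Y\le B_0/\eta,\qquad\mathbb Ee^{-Y}\le1 .$$
For $\rho\le1$ we have $e^{\rho Y}\le1+\rho Y+\rho^2e^{|Y|}$. A small $\rho$ therefore gives
$$\mathbb Ee^{\rho Y}\le e^{\rho C'}\quad\text{for every }s.\tag{4}$$

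Let $L$ be the density of $\nu_{h_k}$ relative to the law of the trajectory under the same actions. With $p(z|h,a)$ the density of $P(dz|h,a)$,
$$L=\prod_{j\le k}\frac{w(z_j|s(x_j))}{q(z_j)}\cdot\prod_{j\le k}\frac{q(z_j)}{p(z_j|h_{j-1},a_{j-1})}.$$
Under $P_\pi$, successive conditioning and Eq. (4) bound the $\rho$-th moment of the first product by $e^{\rho kC'}$. The second product has mean at most one. Put $y=(\log K-kC')/4$ and $b=e^{kC'+2y}$. Markov's inequality gives
$$\mathbb E_\pi\,\nu_{h_k}(L>b)=P_\pi(L>b)\le e^{-\rho y}+e^{-y}.\tag{5}$$

Now fix $h$ and $|f|\le1$, and let $L_i,f_i$ be the values on the $K$ samples. Splitting $L$ at $b$ and bounding the variance of the lower part by $b$, we get
$$\mathbb E\Big|\frac1K\sum_iL_if_i-\nu_h(f)\Big|\le\sqrt{b/K}+2\nu_h(L>b).$$
The normalized estimate $\hat f=\sum_iL_if_i/\sum_iL_i$ has mean $\nu_h^K(f)$ and satisfies
$$\hat f-\nu_h(f)=\Big(\frac1K\sum_iL_if_i-\nu_h(f)\Big)+\hat f\,\Big(1-\frac1K\sum_iL_i\Big).$$
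Hence $\|\nu^K_h-\nu_h\|\le2\sqrt{b/K}+4\nu_h(L>b)$. Use $\sqrt{b/K}=e^{-y}$ and Eq. (5). ∎

The next lemma shows that late measurements reveal little about an early reward, uniformly over policies that explore. It concerns the exact POMDP, with no cutoff.

**Lemma 7.** *Under Assumption 1, fix $t$ and let $M_k=\nu_{h_k}(\xi_t)$ for $k>t$. Then*
$$\lim_{d\to\infty}\ \sup_{\pi\in\Pi}\ \sup_{d'\ge d}\ \mathbb E_\pi|M_{d'}-M_d|=0 .$$

*Proof.* Let $P^{\pi}_l(x,\cdot)$ be the law of the next $l$ action-measurement pairs from state $x$ under $\pi$. For a signed measure $\psi$ on $\mathcal X$, define
$$\|\psi\|_l=\sup_{\pi'}\|\psi P_l^{\pi'}\|,$$
where $\pi'$ ranges over policies whose first action is $a_\circ$.

This quantity is nondecreasing in $l$. It is a $1$-Lipschitz function of $\int\psi(dx)p(\cdot|x,a_\circ)$. By Assumption 1, these measures form a totally bounded set as $\psi$ ranges over the unit ball. Convergence in $l$ is therefore uniform. So for every $\eta>0$ there is $l$ with
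$$\sup_{l'}\|\psi\|_{l'}\le\|\psi\|_l+\eta\le(\epsilon')^{-l}\|\psi P_l^\pi\|+\eta\tag{6}$$
for all $\|\psi\|\le1$ and $\pi\in\Pi$. The second inequality holds because a policy enters the density only through the product of its action probabilities.

Take $\psi_k(\cdot)=\mathbb E[(\xi_t-M_k)1\{x_k\in\cdot\}\mid h_k]$, which has norm at most one. By the Markov property, for any continuation $\pi'$ after $h_k$,
$$\mathbb E_{\pi'}\big[|M_{k+l'}-M_k|\ \big|\ h_k\big]=\|\psi_kP^{\pi'}_{l'}\|.$$
Implement $\pi\in\Pi$ with independent coins that force $a_\circ$ with probability $\epsilon'$ at each step. By Eq. (6), for every $k'>k$,
$$\mathbb E_\pi\big[|M_{k'}-M_k|\ \big|\ a_\circ\text{ forced at }k\big]\le\eta+(\epsilon')^{-l}\,\mathbb E_\pi|M_{k+l}-M_k|.\tag{7}$$

Fix integers $J\ge1$ and $m\ge2J$, and consider the times $k=t+1+il$ with $0\le i<m$. Since $M$ is a martingale in $[0,1]$, the numbers $\mathbb E_\pi(M_{k+l}-M_k)^2$ sum to at most one. Choose $J$ of these times at which the number is at most $2/m$.

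The action $a_\circ$ is forced at one of the chosen times, except with probability $(1-\epsilon')^J$. For $d'\ge d\ge t+1+ml$, the triangle inequality and Eq. (7) give
$$\mathbb E_\pi|M_{d'}-M_d|\le(1-\epsilon')^J+2J\big(\eta+(\epsilon')^{-l}\sqrt{2/m}\big).$$
Choose $J$ large, then $\eta$ small, then $m$ large. ∎

*Proof of Theorem 2(a).* Choose $C'$ strictly between $C$ and $\liminf(\log K_N)/D_N$. The histories in (C1) and (C2) have length at most $D_N+O(1)$. For all these lengths, the bound of Lemma 6 is eventually at most $e^{-\eta D_N}$, for some $\eta>0$.

Replacing the measurement kernels one at a time bounds the distance in (C1) by
$$\sum_{k<\min(d,H)}\mathbb E_\pi\|\nu^K_{h_k}-\nu_{h_k}\|\le(D_N+O(1))\,e^{-\eta D_N}\to0.$$
Lemmas 6 and 7 give (C2) with $g_t(h)=\nu_h(\xi_t)$, since $\min(d,H)\to\infty$. The resulting $\bar r$ is the true expected stage reward, and Proposition 1 completes the proof. ∎

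## Appendix D

This appendix identifies what the weights compute on a memoryless problem.

Let $z_1,\dots,z_d$ be i.i.d. from $\mu W$, and let $S^1,\dots,S^K$ be independent words from $\mu^{\otimes d}$, independent of the measurements. Put $U(s_{1:d})=\sum_j\log w(z_j|s_j)$, and pick an index $\iota$ with probabilities $\bar w_i\propto e^{U(S^i)}$. Let $\nu$ be the law of $S^\iota$ given the measurements, with marginals $\nu_j$.

**Lemma 8.** *Suppose $I(\mu)>0$, $d\to\infty$ and $(\log K)/d\to R\in[0,\infty]$. Let $I_\beta=\min\{R,I(\mu)\}$. Then for each fixed $t\ge1$,*
$$\mathbb E\,\mathrm{KL}\big(\nu_t\,\|\,\mu_\beta(\cdot|z_t)\big)\to0 .$$

*Proof.* Dividing all likelihoods by $w(z|s_0)$ changes no weight. After this division, Assumption 2 and the bound $|\log y|\le y+1/y$ make each $\log w(z|s)$ integrable under $\mu W$. Define
$$U_\beta=\mathbb E\sum_s\mu_\beta(s|z)\log w(z|s),\quad\hat U=\mathbb E\sum_s\nu_t(s)\log w(z_t|s),\quad\hat I=\mathbb E\,\mathrm{KL}(\nu_t\|\mu).$$
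The function $U_\beta$ is continuous in $\beta$. Expanding the definition of $\mu_\beta$ gives
$$\mathbb E\,\mathrm{KL}\big(\nu_t\|\mu_\beta(\cdot|z_t)\big)=(1-\beta)(\hat I-I_\beta)+\beta\big[(U_\beta-I_\beta)-(\hat U-\hat I)\big].\tag{8}$$
We show that each term is at most $o(1)$.

Given the measurements, $(S^1,\dots,S^K,\iota)$ has density $K\bar w_\iota$ relative to the law in which $\iota$ is uniform and independent. Exchangeability of the coordinates, superadditivity of KL relative to a product law, and data processing give
$$d\hat I\le\mathbb E\,\mathrm{KL}(\nu\|\mu^{\otimes d})\le\mathbb E\log(K\bar w_\iota)=d\hat U-\mathbb E\log\Big(\frac1K\sum_ie^{U(S^i)}\Big).\tag{9}$$
In particular, $\hat I\le(\log K)/d$. If $\beta<1$, then $R=I_\beta$, so the first term of Eq. (8) is at most $o(1)$. If $\beta=1$, that term vanishes.

For the second term, assume $\beta>0$. The last expectation in Eq. (9) is nondecreasing in $K$, by Jensen's inequality applied to random subsets of the samples, as in [18]. With $K'=\min\{K,\lceil e^{dI(\mu)}\rceil\}$, we obtain
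$$\hat U-\hat I\ge\frac1d\,\mathbb E\max_{i\le K'}U(S^i)-\frac{\log K'}d,\qquad\frac{\log K'}d\to I_\beta.\tag{10}$$

Take $\beta'<\beta$ and $\eta>0$ with $I_{\beta'}+\eta<I_\beta$. Let $\mathcal G$ be the set of words satisfying
$$U(s_{1:d})\ge d(U_{\beta'}-\eta),\qquad\sum_j\log\frac{\mu_{\beta'}(s_j|z_j)}{\mu(s_j)}\le d(I_{\beta'}+\eta).$$
By the law of large numbers, $\mathcal G$ has mass at least $1/2$ under $\prod_j\mu_{\beta'}(\cdot|z_j)$ with probability tending to one. In that case $\mu^{\otimes d}(\mathcal G)\ge\frac12e^{-d(I_{\beta'}+\eta)}$. One of the first $K'$ words thus lies in $\mathcal G$ with probability tending to one.

The maximum in Eq. (10) is always at least $U(S^1)$, and $U(S^1)/d$ is uniformly integrable. Hence
$$\liminf(\hat U-\hat I)\ge U_{\beta'}-\eta-I_\beta .$$
Let $\eta\to0$ and then $\beta'\to\beta$. ∎

*Proof of Theorem 3.* Every sample receives a fresh sensor input at each step, independently of its weight. Thus $P^K=P$, and (C1) holds.

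For $t\ge1$, take $g_t(h)=\sum_s\mu_\beta(s|z_t)\,r(\omega_t,s,a_t)$. This is constant along extensions of $h_{t+1}$, so it is a martingale. Under every policy the measurements are i.i.d. from $\mu W$, and the histories in (C2) have length $D_N+O(1)$. Also
$$|\nu^K_h(\xi_t)-g_t(h)|\le\|\nu_t-\mu_\beta(\cdot|z_t)\|,$$
and the right side does not depend on the actions. Lemma 8 and Pinsker's inequality give (C2).

For $t=0$, the input $s_0$ enters no weight, so (C2) holds exactly with $\mu$ in place of $\mu_\beta$. Proposition 1 completes the proof. ∎
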